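# A Pigeonhole Proof of Fairness in the Stochastic Multi-armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Patil, Ghalme, Nair and Narahari showed that their meta-algorithm FAIR-LEARN keeps each of $k$ arms close to a prescribed minimum share of the pulls, at all times and for every learning algorithm. We prove their theorem in one paragraph, from the fact that some arm is pulled twice in any $k+1$ consecutive rounds. With one more observation, the argument covers shares up to $1/(k-1)$ and gives a sharper bound on how far an arm can fall behind. Finally, we point out that the original statement needs a rounding correction when the tolerance is not an integer, and we determine exactly the tolerances for which it holds as printed.

## 1 Introduction

In the multi-armed bandit (MAB) problem, a learner repeatedly chooses one of $k$ arms and receives a random reward from it. A learner that cares only about reward will neglect the arms that look inferior. This may be unacceptable when the arms are advertisers, workers or groups of users, each entitled to a share of the opportunities.

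The FAIR-MAB problem of Patil et al. [1] gives each arm $i$ a quota $r_i$. After every round $t$, the arm must have received $\lfloor r_it\rfloor$ pulls, up to a tolerance $\alpha$. Their algorithm FAIR-LEARN follows an arbitrary learner, except that it serves the arm furthest behind whenever some arm is more than $\alpha$ behind. Their main result [1, Theorem 1] is that this rule suffices when all quotas are below $1/k$. The difficulty is that many arms can fall behind together, while only one is served per round. The proof in [1] handles this by sorting the arms into $k+1$ classes and following their movement between the classes.

**Our contributions:** We reprove the fairness guarantee (Theorem 1) by following a single number, the largest shortfall. The proof assumes no earlier result, and its induction hypothesis is the statement itself. The same argument gives a sharper bound on a wider range of quotas (Theorem 2). Both results are stated in Section 3, after the definitions in Section 2. Section 4 treats non-integer tolerances: we prove the statement printed in [1] for every $k$ and $\alpha$ for which it is true, and give counterexamples for all others (Theorem 3). The proofs are in Section 5, and Section 6 compares them with earlier arguments. We do not revisit the regret bounds of [1].

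## 2 The Model

We recall the setting of [1].

### 2.1 The FAIR-MAB Problem

There is a set $[k]=\{1,\dots,k\}$ of arms with quotas $r_1,\dots,r_k\ge 0$, and we write $\rho=\max_i r_i$. We assume $k\ge2$, since a lone arm is pulled in every round and never falls behind. In round $t=1,2,\dots$ the algorithm pulls an arm $i_t$ and observes a reward. All our guarantees hold for every sequence of rewards, so the reward distributions play no role.

### 2.2 Notion of Fairness

*Time $t$* means the end of round $t$, and time $0$ is the start. Write $N_{i,t}$ for the number of pulls of arm $i$ up to time $t$. The *deficit* of arm $i$ is

$$d_{i,t}=r_it-N_{i,t}.$$

**Definition 1** ([1]). Let $\alpha\ge0$. An algorithm is *$\alpha$-fair* if $\lfloor r_it\rfloor-N_{i,t}\le\alpha$ for every arm $i$ and every time $t$.

The left-hand side equals $\lfloor d_{i,t}\rfloor$. Hence $\alpha$-fairness says exactly that all deficits stay strictly below $\lfloor\alpha\rfloor+1$.

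## 3 Guarantees for the FAIR-LEARN Framework

> **Algorithm 1: FAIR-LEARN** [1]
>
> **Input:** quotas $(r_i)_{i\in[k]}$, a tolerance $\alpha\ge0$, a learning algorithm LEARN.
>
> For $t=0,1,2,\dots$, play round $t+1$ as follows.
> - If $\max_i d_{i,t}>\alpha$, pull an arm that maximizes $d_{i,t}$, breaking ties arbitrarily.
> - Otherwise, pull the arm chosen by LEARN.

The rule does not refer to a horizon, so we regard every run as infinite. A finite run can be extended by letting LEARN choose arbitrarily.

The following is the guarantee established in [1], where it is assumed that $r_i<1/k$.

**Theorem 1.** *Let $\alpha\ge0$ and $r_i\in[0,1/k]$ for all $i$. For every choice of LEARN, FAIR-LEARN satisfies*

$$r_it-N_{i,t}<\alpha+1\qquad\text{for all } i\in[k] \text{ and } t\ge0.$$

*In particular, it is $\lceil\alpha\rceil$-fair, and so $\alpha$-fair when $\alpha$ is an integer.*

Patil et al. later published a journal version [2], and the survey [3] reports their result with the wider range $r_i\in[0,1/(k-1))$. The next theorem covers this range and its endpoint.

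**Theorem 2.** *Let $\alpha\ge0$, $\rho\le1/(k-1)$ and $\sum_i r_i\le1$. For every choice of LEARN, FAIR-LEARN satisfies*

$$r_it-N_{i,t}\le\alpha+(k-1)\rho\qquad\text{for all } i\in[k] \text{ and } t\ge0.$$

*If moreover $\rho<1/(k-1)$ or $\sum_i r_i<1$, then the conclusions of Theorem 1 hold.*

## 4 Cost of a Fractional Tolerance

Theorem 1 of [1] asserts $\alpha$-fairness for every real $\alpha\ge0$. The proof there reaches $d_{i,t}<\alpha+1$ and then infers $\lfloor d_{i,t}\rfloor\le\alpha$. This last step requires $\alpha$ to be an integer, and the assertion can fail otherwise.

For example, take $k=2$, $r_1=r_2=2/5$ and $\alpha=4/5$, with a learner that always chooses arm 1. No deficit exceeds $\alpha$ at times $0,1,2$, so arm 1 receives the first three pulls. Then $\lfloor 3r_2\rfloor-N_{2,3}=1>\alpha$.

**Theorem 3.** *Fix $k\ge2$ and $\alpha\ge0$. FAIR-LEARN is $\alpha$-fair for all $r\in[0,1/k)^k$ and all choices of LEARN if and only if $\alpha-\lfloor\alpha\rfloor\le1/k$.*

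The defect is easy to repair. By Theorem 1, running FAIR-LEARN with tolerance $\lfloor\alpha\rfloor$ gives an $\alpha$-fair algorithm for every real $\alpha\ge0$.

## 5 Proof of Theoretical Results

Let $D_t=\max\{\alpha,d_{1,t},\dots,d_{k,t}\}$, so that $D_0=\alpha$. No deficit grows by more than $\rho$ in one round, so

$$D_{t+1}\le D_t+\rho. \tag{1}$$

The algorithm pulls an arm of largest deficit unless all deficits are at most $\alpha$. That is,

$$D_t=\max\{\alpha,d_{a,t}\},\quad\text{where $a$ is the arm pulled in round $t+1$.} \tag{2}$$

**Proof of Theorem 1**

We show by induction that $D_t<\alpha+1$. For $t<k$ this follows from (1), since $\rho\le1/k$. Assume that it holds at time $s$; we prove it at time $s+k$. Some arm $a$ is pulled twice in the $k+1$ rounds $s+1,\dots,s+k+1$. Let the second of these pulls be in round $s+j+1$, where $1\le j\le k$. The first pull falls between times $s$ and $s+j$, so

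$$d_{a,s+j}\;\le\;D_s+\frac jk-1\;<\;\alpha+\frac jk .$$

Since $j\ge1$, (2) gives $D_{s+j}<\alpha+j/k$. Applying (1) to the remaining $k-j$ rounds gives $D_{s+k}<\alpha+1$. $\square$

**Proof of Theorem 2**

We show by induction that $D_t\le\alpha+(k-1)\rho$. For $t<k-1$ this follows from (1). Assume that it holds at time $s$, so that $D_s\le\alpha+1$; we prove it at time $s+k-1$.

The deficits at time $s$ sum to $s(\sum_i r_i-1)\le0$, so some arm $b$ has $d_{b,s}\le0$. Among the $k$ rounds $s+1,\dots,s+k$, one pulls an arm $a$ that either equals $b$ or has already been pulled since time $s$. Let this be round $s+j+1$, where $0\le j\le k-1$. In both cases $d_{a,s+j}\le\alpha+j\rho$. Now (2) gives $D_{s+j}\le\alpha+j\rho$, and (1) gives $D_{s+k-1}\le\alpha+(k-1)\rho$.

If $\rho<1/(k-1)$, this bound is strictly below $\alpha+1$. The remaining case of the last assertion, $\rho=1/(k-1)$ with $\sum_i r_i<1$, is in Appendix A. $\square$

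**Proof of Theorem 3**

Suppose that $\alpha-\lfloor\alpha\rfloor\le1/k$ and $\rho<1/k$. By Theorem 2,

$$d_{i,t}\le\alpha+(k-1)\rho<\lfloor\alpha\rfloor+\frac1k+\frac{k-1}{k}=\lfloor\alpha\rfloor+1,$$

which is $\alpha$-fairness.

For the converse, take an integer $m\ge1$ and put $n=\lfloor k(\alpha+m)\rfloor+1$. Give every arm the quota $\rho=(\alpha+m)/n<1/k$. Let LEARN choose a least-pulled arm in the first $km$ rounds, and arm 1 afterwards.

With equal quotas, an arm of largest deficit is also a least-pulled arm. Hence every arm has exactly $m$ pulls at time $km$. From then until time $n$, all deficits are at most $\rho n-m=\alpha$, so rounds $km+1,\dots,n+1$ go to arm 1. The next $k-2$ rounds miss some arm $i\ne1$, and this arm has

$$d_{i,n+k-1}=\rho(n+k-1)-m=\alpha+(k-1)\rho .$$

Thus the bound of Theorem 2 is attained. As $m\to\infty$ we have $\rho\to1/k$. If $\alpha-\lfloor\alpha\rfloor>1/k$, this deficit therefore exceeds $\lfloor\alpha\rfloor+1$ for large $m$, and $\alpha$-fairness fails. $\square$

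## 6 Related Work

Li, Liu and Ji [4] studied minimum selection fractions for bandits and obtained an asymptotic guarantee by a Lyapunov drift analysis. Overriding a sampling rule in favor of a neglected arm is also familiar as forced exploration, for example in the D-Tracking rule of Garivier and Kaufmann [5]. There the minimum target is common to all arms, and one can use the standard observation that $k$ pulls of least-pulled arms raise the minimum count by one. Our proof can be viewed as a counterpart of that observation for unequal targets.

In scheduling, serving the largest deficit corresponds to the greedy strategy for the cup game. With no cap on the individual rates, its worst-case backlog on $k$ cups is of order $\log k$, even when the rates are fixed [6]. See [7] for an overview.

**Comparison with Patil et al. [1]:** Their proof divides $[\alpha,\alpha+1)$ into $k$ bands and adds a class for the deficits below $\alpha$. It strengthens the claim to a family of invariants: for each $j$, the top $j$ bands contain at most $j$ arms. Two observations, each with two cases, describe how pulled and unpulled arms change class, and an induction with two further cases maintains the invariants.

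Our proof shares the underlying fact that one pull offsets $k$ rounds of growth. Because it advances $k$ rounds at a time, it needs no bands, auxiliary invariants or transition rules. This comparison is with the text of [1]; we have not examined the proof in [2]. We know of no earlier proof of the theorem along the present lines.

**Comparison with Bilò et al. [8] and Kuszmaul [7]:** The closest technique we know comes from bamboo trimming, a variant of the cup game in which a cut resets a height to zero. Bilò et al. prove that the greedy strategy keeps all heights at most 9. They separate first cuts from repeated cuts in a time window, and bound all heights by that of the bamboo being cut. Both ideas appear in our proof. Their argument also groups the rates dyadically and bounds the total growth in the window, whereas under the cap $\rho\le1/k$ a single repetition suffices. The example in our proof of Theorem 3, in which arms of equal rate reach the threshold together, adapts the one in [7, Theorem 3.2].

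## 7 Discussion and Future Work

The proof of Theorem 1 does not use the linearity of the targets $r_it$. It applies unchanged to any targets that start at zero and grow by at most $1/k$ per round, even if the increments are chosen adaptively. Entitlements may therefore vary during the run. A natural next question is to find, for each $k$, the largest cap on fixed quotas with $\sum_i r_i<1$ under which FAIR-LEARN keeps all deficits below $\alpha+1$. Theorem 2 shows that the cap $1/(k-1)$ suffices.

## References

[1] V. Patil, G. Ghalme, V. Nair and Y. Narahari. Achieving fairness in the stochastic multi-armed bandit problem. arXiv:1907.10516, 2019. Conference version in *AAAI*, 2020.

[2] V. Patil, G. Ghalme, V. Nair and Y. Narahari. Achieving fairness in the stochastic multi-armed bandit problem. *Journal of Machine Learning Research*, 22(174):1–31, 2021.

[3] P. Gajane et al. Survey on fair reinforcement learning: Theory and practice. arXiv:2205.10032, 2022.

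[4] F. Li, J. Liu and B. Ji. Combinatorial sleeping bandits with fairness constraints. arXiv:1901.04891, 2019.

[5] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016. arXiv:1602.04589.

[6] M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg and M. Paterson. A proportionate fair scheduling rule with good worst-case performance. *SPAA*, pages 101–108, 2003.

[7] J. Kuszmaul. Bamboo trimming revisited: Simple algorithms can do well too. *SPAA*, pages 411–417, 2022. arXiv:2201.07350.

[8] D. Bilò, L. Gualà, S. Leucci, G. Proietti and G. Scornavacca. Cutting bamboo down to size. arXiv:2005.00168, 2020.

## Appendix A: Omitted Proofs

**The endpoint in Theorem 2.** Let $\rho=1/(k-1)$ and $\sum_i r_i<1$. Section 5 shows that $D_t\le\alpha+1$ for all $t$, and it remains to exclude equality.

Suppose that $t$ is the first time with $D_t=\alpha+1$, and put $s=t-(k-1)$. Then $s\ge0$ by (1), and $D_s<\alpha+1$. For $0\le j\le k-1$, let $a_j$ be the arm pulled in round $s+j+1$.

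For $j\ge1$, (1) gives $D_{s+j}\ge\alpha+j\rho>\alpha$, and so (2) gives $d_{a_j,s+j}\ge\alpha+j\rho$. Since $D_s<\alpha+1$, the arm $a_j$ cannot have been pulled in rounds $s+1,\dots,s+j$. Hence $a_0,\dots,a_{k-1}$ are all the $k$ arms, and

$$d_{a_j,s}\ge\alpha+j(\rho-r_{a_j})\ge\alpha\qquad(1\le j\le k-1).$$

Because $\sum_i r_i<1=(k-1)\rho$, some $j\ge1$ has $r_{a_j}<\rho$. Thus $D_s>\alpha$, and (2) gives $d_{a_0,s}>\alpha$. The deficits at time $s$ therefore have a positive sum. But their sum is $s(\sum_i r_i-1)\le0$, a contradiction. $\square$
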